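# Efficient Randomized Experiments Without Prespecified Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions from foundation models can sharpen the analysis of a randomized experiment, but existing guarantees treat the models and their prompts as fixed in advance. In practice, prompts are written by trial and error. In this paper, we show that the Hybrid Augmented Inverse Probability Weighting (H-AIPW) estimator tolerates such a search, provided that every attempt stays in the combination and each estimate receives a vanishing amount of noise. An analyst may try $k=o(\sqrt n)$ prompts, see how each one moves the estimate, choose the next one adversarially, and stop at will. If only the level of the estimate is hidden, the usual confidence interval has exact asymptotic coverage, with no sample splitting and no multiplicity correction. If the level is shown too, the worst-case error rate is exactly that of optional stopping for a Brownian motion, and stays bounded away from one as $k$ grows. The range $k=o(\sqrt n)$ is sharp, and coverage can tend to zero if one keeps only the best prompt or uses nonnegative weights. The main tool is a central limit theorem in total variation for adaptively chosen statistical queries.

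## 1 Introduction

Language models can predict how a participant will respond to a treatment. De Bartolomeis et al. [1] turn these predictions into narrower confidence intervals. Their H-AIPW estimator forms one unbiased estimate of the treatment effect per model, adds the standard regression-adjusted estimate, and takes the combination with the smallest variance. They also report that precision improves as models and prompts are added.

However, nobody knows a good prompt in advance. An analyst, or an automated prompt optimizer, tries one, looks at the result, and writes another. The outcome models then depend on the experiment and need not converge to anything, so the guarantee in [1] no longer applies. Setting participants aside for tuning is an expensive remedy when the reported saving in sample size is at most 20%.

H-AIPW has a feature that suggests another remedy: it never has to choose between prompts. We therefore ask: *does inference remain valid if the prompts are tuned on the experiment itself, but all of them are kept?* We answer this question for an analyst who may be adversarial and may know the population distribution.

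- **Hiding one number suffices** (Theorem 1). If the analyst sees all differences between the estimates but not their common level, the unadjusted interval is asymptotically exact after $o(\sqrt n)$ adaptive rounds. It is asymptotically at least as short as the interval from the best prompt tried.
- **Otherwise, prompt search is optional stopping** (Theorem 2). If the analyst sees the estimates themselves, the worst-case error rate equals a Brownian crossing probability. The time horizon is the largest efficiency gain that the covariates allow.
- **The weights and the range both matter** (Proposition 1). Picking the best prompt, or the best convex combination, fails as soon as $k\to\infty$. H-AIPW itself fails when $\sqrt n\ll k\ll n$, even if the covariance matrix is known.

## 2 Related work

Our argument builds on two classical facts. An efficient estimator is uncorrelated with its difference from any competing unbiased estimator [2], and efficient score statistics have independent increments as information accrues [3]. Concealing a result behind an offset is common in particle physics [4]. Our task is to carry these facts over to a growing, adaptively generated family of estimators, with non-Gaussian data and estimated weights.

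**Adjusting for model predictions.** The theory in [1] covers a fixed number of externally trained models with a nonsingular covariance matrix. Later work studies regression calibration [5] and randomization tests [6]. Wang and Chan [6] ask that prompts be specified independently of assignments and outcomes, and that fitted predictions approach deterministic targets. Lowe et al. [7] list exploratory choices made without held-out data as a limitation of their analysis. Existing safeguards include cross-validated selection from a prespecified library [8] and preregistration for a model that has not yet been released [9].

Closest to us, Sarfati and Vilfort [10] residualize an estimator on a given vector of diagnostic checks, and show that screening on those checks then does not distort inference. In our setting the checks themselves are constructed from earlier answers, and their number grows with $n$.

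**Adaptive data analysis.** This literature adds noise so that every answer to an adaptive sequence of queries stays accurate [11–13]. Wang, Lei and Fienberg [14] assume jointly Gaussian queries and show that the minimax squared error is then inflated by a factor of order $\sqrt k$. We let individual answers be badly biased, and show that their efficient combination suffers no inflation. Theorem 3 also derives the Gaussian model, for bounded queries, instead of assuming it. Our counterexamples adapt the sign attack of [14], and our stability lemma is in the spirit of the leave-one-out analysis of [13].

## 3 Background on H-AIPW

We observe $n$ i.i.d. copies of $O=(X,A,Y)\sim P$, with covariates $X$, binary treatment $A$ and outcome $Y=Y(A)$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$. We write $Pg$ for the mean of $g(O)$ with the function $g$ held fixed, $P_n$ for the empirical mean, and $\mathbb G_n=\sqrt n(P_n-P)$.

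Let $\pi_1=P(A=1)=1-\pi_0$. For an outcome model $h$, the AIPW estimator is $\hat\theta(h)=P_n\psi(h)$, where

$$\psi(h)=S\,\{Y-h(X,A)\}+h(X,1)-h(X,0),\qquad S=\frac{A}{\pi_1}-\frac{1-A}{\pi_0}.$$

A foundation model together with a prompt defines an outcome model. Any seeds used to sample its responses are regarded as part of $X$. The *standard* estimator uses a regression $\hat h$ fitted to the experiment, with limit $h^\dagger$. Put $h^\star(X,A)=\mathbb E[Y\mid X,A]$, $V_\star=\operatorname{Var}\psi(h^\star)$ and $V_\dagger=\operatorname{Var}\psi(h^\dagger)$.

**Assumption 1 (Experiment).** The treatment is independent of $(X,Y(0),Y(1))$, and $\pi_1\in(0,1)$ is known. Both $|Y|$ and $|h^\dagger|$ are at most a constant $M$, and $V_\star>0$.

For every fixed bounded $h$ we have $P\psi(h)=\theta$ and

$$\psi(h)=\psi(h^\star)+S\Delta_h(X),\qquad \Delta_h=\pi_0(h^\star-h)(\cdot,1)+\pi_1(h^\star-h)(\cdot,0).\tag{1}$$

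Since $\psi(h^\star)$ is uncorrelated with every $Sg(X)$, it follows that $\operatorname{Var}\psi(h)\ge V_\star$. H-AIPW combines $\hat\theta(\hat h),\hat\theta(f_1),\dots,\hat\theta(f_k)$ with the weights that minimize the estimated variance over $\Lambda=\{\lambda:\mathbf 1^\top\lambda=1\}$. The weights may be negative, and this will be essential.

## 4 Methodology

We first describe the protocol and its guarantees. We then state the limit theorem behind them and give a recipe for practice.

### 4.1 H-AIPW with adaptively chosen prompts

The data are held by a custodian, which may simply be a script. The analyst sees only what Algorithm 1 displays. Her choices, including when to stop, are arbitrary measurable functions of the earlier displays and of independent randomness. Her strategy may depend on $n$ and on $P$.

> **Algorithm 1: Adaptive H-AIPW**
>
> **Require:** a maximum number of rounds $k\ge1$, a noise level $\sigma\in(0,1]$, and a mode, *blinded* or *open*. All $N_j,N_j'$ are independent standard normals.
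>
> 1. Compute $\tilde\theta_0=\hat\theta(\hat h)+\sigma N_0/\sqrt n$. Display it in open mode only.
> 2. For $j=1,\dots,k$, until the analyst stops:
>    - Receive a model $f_j$ with $|f_j|\le M$ and a diagnostic $\chi_j(O)$ with $|\chi_j|\le1$.
>    - Compute $\tilde\theta_j=\hat\theta(f_j)+\sigma N_j/\sqrt n$.
>    - Display $\tilde\theta_j-\tilde\theta_0$ and $P_n\chi_j+\sigma N_j'$.
> 3. Let $\tau$ be the number of rounds played. Let $\hat\Sigma$ be the empirical covariance, with divisor $n$, of $(\psi(\hat h),\psi(f_1),\dots,\psi(f_\tau))$. Set
> $$\hat C=\hat\Sigma+\sigma^2I,\qquad \hat V=(\mathbf 1^\top\hat C^{-1}\mathbf 1)^{-1},\qquad\hat\lambda=\hat V\hat C^{-1}\mathbf 1,\qquad\hat\theta=\hat\lambda^\top\tilde\theta .$$
> 4. **Return** $\hat\theta\pm z_{1-\alpha/2}\sqrt{\hat V/n}$.

Step 3 is H-AIPW applied to the noisy estimates. The diagnostic gives the analyst something to optimize, such as the rescaled squared prediction error of her prompt.

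The noise prevents one number from carrying unlimited information. For example, take $\pi_1=1/2$ and sign-valued features $\xi_l(X)$. The exact value of $\hat\theta(\sum_l(2n+1)^{-l}\xi_l)-\hat\theta(0)$ contains the imbalance of every $\xi_l$ in its digits.

**Assumption 2 (Rates).** As $n\to\infty$:

(i) $\sigma\to0$ and $\delta_n:=k/(\sigma^2\sqrt n)\to0$.

(ii) With $d_i=\psi_i(\hat h)-\psi_i(h^\dagger)$, we have $\sqrt n\,|P_nd|+(P_nd^2)^{1/2}=o_{\mathbb P}(\sigma/\sqrt k)$.

Any $k=o(\sqrt n)$ satisfies (i) with $\sigma^4=k/\sqrt n$. Since $\sigma/\sqrt k=n^{-1/4}\delta_n^{-1/2}$, condition (ii) holds whenever its left side is $O_{\mathbb P}(n^{-1/4})$. This covers least squares on a fixed number of bounded covariates. It also covers any learner with $L^2$ rate $n^{-1/4}$ that is cross-fitted over a fixed number of folds. Nothing beyond boundedness is assumed of the models $f_j$.

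**Validity and efficiency in blinded mode.** Let $\Sigma$ be the population covariance of $(\psi(h^\dagger),\psi(f_1),\dots,\psi(f_\tau))$. It is random because the models are, and it may be singular. Define

$$V=\min_{\lambda\in\Lambda}\lambda^\top(\Sigma+\sigma^2I)\lambda,\qquad Z=\sqrt n\,(\hat\theta-\theta)\big/\sqrt{\hat V}.$$

**Theorem 1 (Blinded search needs no correction).** *Under Assumptions 1 and 2, in blinded mode,*

$$\sup\big|\mathbb P(\{Z\le z\}\cap H)-\Phi(z)\,\mathbb P(H)\big|\to0 .$$

*The supremum is over all analysts, all $z\in\mathbb R$, and all events $H$ determined by the analyst's randomness and the displays. Moreover, in either mode and uniformly over analysts, $\hat V/V\to1$ in probability, and*

$$V\le\min_{0\le j\le\tau}\Sigma_{jj}+\sigma^2\le V_\dagger+\sigma^2 .$$

The proof is in Appendix A.3. The analyst obtains the precision she would have had if her prompts had been prespecified. For fixed models with nonsingular $\Sigma$, the limit of $V$ is the variance in [1, Theorem 1].

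The analyst can steer the search so that $\hat\theta$ tends to exceed the standard estimate. This does no harm, because on average she succeeds only to the extent that the standard estimate was too low. The statement about $H$ makes this precise: coverage also holds conditionally on any event in her view whose probability does not vanish.

**The exact cost of seeing the estimate.** Let $\hat t=\hat C_{00}/\hat V\ge1$ be the estimated efficiency gain over the standard estimator, and let $T=V_\dagger/V_\star$. We allow the critical value to depend on $\hat t$.

**Theorem 2 (Open search is optional stopping).** *Let $B$ be a standard Brownian motion and let $c:[1,\infty)\to(0,\infty)$ be continuous. Under Assumptions 1 and 2, in open mode,*

$$\limsup_{n\to\infty}\ \sup_{\text{analysts}}\mathbb P\big(|Z|>c(\hat t)\big)\le\mathbb P\big(|B_t|>c(t)\sqrt t\ \text{ for some }t\in[1,T]\big).$$

*If $X$ has no atoms and $k\to\infty$, the limit exists and equality holds.*

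The proof is in Appendix A.4. Adding prompts until the result is significant is thus exactly as harmful as enrolling participants until it is significant, between sample sizes $n$ and $Tn$. Suppose that the best possible outcome model would save 20% of the sample, so that $T=1.25$. Numerical evaluation then gives a worst-case error rate of about 11% for the nominal 5% test.

Any continuous sequential boundary restores validity. For instance, $c(t)=\sqrt{x^2+\log t}$ has crossing probability $2\{1-\Phi(x)+x\Phi'(x)\}$ on $[1,\infty)$ [15], and so requires no knowledge of $T$. Such corrections can outweigh a modest efficiency gain, which is why we recommend blinded mode.

### 4.2 A central limit theorem for adaptive queries

Both theorems rest on a result that is not specific to experiments. For $j=1,\dots,r$, an analyst chooses a function $q_j$ with $Pq_j=0$, measurably in the earlier answers $b_1,\dots,b_{j-1}$. She then receives

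$$b_j=\mathbb G_nq_j+N_j .$$

Let $q^b=(q_1,\dots,q_r)^\top$ be the queries asked along the path $b$, and let $\Gamma_b=P[q^bq^{b\top}]$. Write $\mathsf n_D$ for the density of $\mathcal N(0,D)$.

**Theorem 3 (Adaptive central limit theorem).** *Suppose that $|q^b(o)|^2\le K$ for all $b$ and $o$. Then $b\mapsto\mathsf n_{I+\Gamma_b}(b)$ is a probability density. Its total variation distance from the law of the answers is at most an absolute constant times $K/\sqrt n$.*

The proof is in Appendix A.1. The limiting density describes the same interaction with the empirical process replaced by a Gaussian process. No condition is placed on the class of available queries.

A direct Lindeberg argument gives the bound $K^{3/2}/\sqrt n$, which would allow only $o(n^{1/3})$ prompts. We improve it by showing that the analyst can exploit each direction of the third-order term only once.

### 4.3 Step-by-step recipe

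1. **Fix the protocol.** Register the outcome, the standard regression, $k$ and $\sigma$. No prompt needs to be registered.
2. **Separate the roles.** The custodian runs each prompt on the participants under both conditions. The analyst sees no participant-level data.
3. **Search freely.** Revise prompts or switch models in response to the displays.
4. **Keep everything.** Every evaluated prompt enters the final combination, including the useless ones.
5. **Unblind once.** Report the interval from Algorithm 1.

## 5 Counterexamples

We now show that the guarantee fails for the usual alternatives to the H-AIPW weights, and for larger $k$. Let $X$ be uniform on $[0,1]$ and read its binary digits as signs. Let $\xi_0$ be the product of the first two signs, and let $\xi_1,\xi_2,\dots$ be the remaining ones. These are i.i.d. signs, and $\xi_0$ is uncorrelated with $X$. We use two populations.

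- **Population I:** $Y(0)=Y(1)=\xi_0+\eta$, where $\eta$ is an independent sign.
- **Population II:** $Y(1)=-Y(0)=\xi_0/2$ and $\pi_1=1/2$.

In both, $\theta=0$ and the population linear regression in each arm is zero. We take $\hat h=h^\dagger=0$ and $M=2$.

**Proposition 1 (Limits of the guarantee).**

*(i) In Population I, let $k\to\infty$ under Assumption 2. There are a blinded analyst and a constant $c_1>0$ with the following property. For any data-dependent $\lambda\in\Lambda$ with $\|\lambda\|_1=O_{\mathbb P}(1)$ and $\lambda^\top\hat\Sigma\lambda\le\hat\Sigma_{kk}+o_{\mathbb P}(1)$,*

$$\mathbb P\big(\sqrt n\,|\lambda^\top\tilde\theta-\theta|\ge c_1\sqrt k\big)\to1 .$$

*(ii) In Population I, let $\pi_1\ne1/2$, $\sqrt n\ll k\ll n$ and $n^{-1/4}\le\sigma\to0$. Run Algorithm 1 with the true $\Sigma$ in place of $\hat\Sigma$. Then a blinded analyst can make the coverage tend to zero.*

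*(iii) In Population II, let $\sqrt n\ll k\ll n$ and $\sigma\to0$. There are prespecified models for which the coverage of Algorithm 1 tends to zero.*

The proof is in Appendix A.5. Part (i) applies to the prompt with the smallest estimated variance, to the best nonnegative weights, and to H-AIPW run on the final prompt alone. A Bonferroni correction, of order $\sqrt{\log k}$, does not save them. Against the same analyst, H-AIPW with all prompts is valid by Theorem 1. The useless prompts are the ones through which she learned about the sample, and they are needed to cancel what she learned.

Part (ii) shows that adaptivity causes failure beyond $\sqrt n$ even without covariance estimation. Part (iii) is an instance of the known bias of regression adjustment with many covariates [16].

## 6 Conclusion

H-AIPW was designed to avoid choosing among models, and the same design protects it against adaptive prompt search. With the level hidden, $o(\sqrt n)$ rounds cost nothing to first order. With the level shown, they cost exactly as much as optional stopping.

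Our coverage guarantees are asymptotic, and we have not evaluated them at the sample sizes used in [1]. They require that every evaluation pass through the custodian and that the foundation models were not trained on the experiment. The threshold $\sqrt n$ is sharp for this estimator. We do not claim that it is a barrier for every procedure.

# Appendices

## A Proofs

Throughout, $\varepsilon=n^{-1/2}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\lesssim$ hides an absolute constant. We often use Bessel's inequality in the following form: if $P[ww^\top]\preceq\kappa I$, then $|P[gw]|^2\le\kappa Pg^2$ for every scalar function $g$.

### A.1 Proof of Theorem 3

The bound is trivial unless $K\le\sqrt n/100$, so we assume this.

**Moment bounds.** Let $e\sim\mathcal N(0,I_r)$ and $\mathcal E(v)=\exp(e\cdot v-|v|^2/2)$. Call $v$ *predictable* if each $v_j$ is a function of $e_1,\dots,e_{j-1}$. If $v$ is predictable and $|v|^2\le K$, then $\mathbb E\,\mathcal E(sv)=1$, and so $\mathbb E\exp(s\,e\cdot v)\le\exp(s^2K/2)$. Hence

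$$\mathbb E\exp(s\,e\cdot v)\le2\ \text{ for }|s|\le8\varepsilon,\qquad\|e\cdot v\|_{L^p}+\big\||v|\big\|_{L^p}\le C_p\sqrt K\ \text{ for }p<\infty.\tag{2}$$

Now suppose that $w(o)$ is predictable with $|w(o)|^2\le K$ for each $o$, and that $\gamma\sim\mathcal N(0,P[ww^\top])$ given $e$. Then (2) also holds for $v=\gamma$. Indeed, given $e$, the variable $e\cdot\gamma$ is $\mathcal N(0,P(e\cdot w)^2)$ and the covariance of $\gamma$ has trace at most $K$. Jensen's inequality gives the moment bounds, as well as

$$\mathbb E\exp(s\,e\cdot\gamma)\le P\,\mathbb E\exp\{s^2(e\cdot w)^2/2\}\le(1-s^2K)^{-1/2}\le2 .$$

The $m$-th derivative of $s\mapsto\mathcal E(sv)$ equals $\mathcal E(sv)$ times a homogeneous polynomial of degree $m$ in $e\cdot v-s|v|^2$ and $|v|$. In both cases, (2) and Hölder's inequality therefore give

$$\|\partial_s^m\mathcal E(sv)\|_{L^4}\lesssim K^{m/2}\qquad(0\le s\le\varepsilon,\ m\le4).\tag{3}$$

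**Replacing one observation.** For $0\le i\le n$, let

$$p_i(b)=\mathbb E\ \mathsf n_{I+(i/n)\Gamma_b}\Big(b-\varepsilon\sum_{l>i}q^b(O_l)\Big).$$

Multiplying the conditional densities of the answers given the data shows that $p_0$ is the density of $b$. The function $p_n$ is the one in the theorem.

Fix $i\ge1$ and condition on $O_{i+1},\dots,O_n$. Let $RR^\top$ be the Cholesky factorization of $D=I+\frac{i-1}{n}\Gamma_b$, and put

$$y=b-\varepsilon\sum_{l>i}q^b(O_l),\qquad e=R^{-1}y,\qquad w=R^{-1}q^b .$$

Row $j$ of $R$ depends only on $b_1,\dots,b_{j-1}$. Thus $e_j=(b_j-m_j)/R_{jj}$, where $m_j$ and $R_{jj}$ are functions of the past. It follows that $Q(b)=\mathsf n_D(y)=\prod_j\Phi'(e_j)/R_{jj}$ is a probability density. Under $Q$, we have $e\sim\mathcal N(0,I_r)$ and each $w(o)$ is predictable. The same argument shows that $p_n$ is a density. Furthermore,

$$|w|^2\le K,\qquad Pw=0,\qquad P[ww^\top]\preceq\kappa_iI,$$

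where $\kappa_1=K$ and $\kappa_i=n/(i-1)$ for $i\ge2$.

The conditional versions of $p_{i-1}/Q$ and $p_i/Q$ are $P\mathcal E(\varepsilon w)$ and $\mathbb E[\mathcal E(\varepsilon\gamma)\mid e]$, respectively. We expand both using

$$\mathcal E(\varepsilon v)=1+\varepsilon\,e\cdot v+\tfrac{\varepsilon^2}2H_2(v)+\tfrac{\varepsilon^3}6H_3(v)+\text{remainder},$$

where $H_2(v)=(e\cdot v)^2-|v|^2$ and $H_3(v)=(e\cdot v)^3-3|v|^2\,e\cdot v$. The terms of order at most two agree, and $\mathbb E[H_3(\gamma)\mid e]=0$. Bounding the remainders by (3) gives

$$\int|p_{i-1}-p_i|\lesssim\varepsilon^3\,\mathbb E|PH_3(w)|+\varepsilon^4K^2.\tag{4}$$

**Bounding the third-order term.** Let $x_j=\sum_{l\le j}e_lw_l$ and $G_j=x_j^2-\sum_{l\le j}w_l^2$. Both are martingales for each $o$. Direct expansion gives

$$H_3(w)=\sum_j\big\{3G_{j-1}w_j\,e_j+3x_{j-1}w_j^2\,(e_j^2-1)+w_j^3\,(e_j^3-3e_j)\big\}.$$

By orthogonality of martingale increments and of Hermite polynomials,

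$$\mathbb E(PH_3(w))^2=\mathbb E\sum_j\big\{9(P[G_{j-1}w_j])^2+18(P[x_{j-1}w_j^2])^2+6(Pw_j^3)^2\big\}.$$

The first sum is the delicate one, since the analyst may align $w_j$ with $G_{j-1}$. Because $w_j$ is predictable,

$$P[G_{j-1}w_j]=\mathbb E\big[P[G_rw_j]\mid e_1,\dots,e_{j-1}\big].$$

All terms now involve the same function $G_r$. Jensen's and Bessel's inequalities give

$$\mathbb E\sum_j(P[G_{j-1}w_j])^2\le\mathbb E\,|P[G_rw]|^2\le\kappa_i\,\mathbb E\,PG_r^2\lesssim\kappa_iK^2 .$$

For the other two sums, Cauchy–Schwarz and $Pw_j^2\le\kappa_i$ give

$$\sum_j(P[x_{j-1}w_j^2])^2\le\kappa_iK\,P\big[\max_jx_j^2\big],\qquad\sum_j(Pw_j^3)^2\le\kappa_iK^2 .$$

By Doob's inequality, $\mathbb E\max_jx_j^2\le4K$. Hence $\mathbb E|PH_3(w)|\lesssim K\sqrt{\kappa_i}$.

Finally, $\sum_i\sqrt{\kappa_i}\le3n$. Summing (4) over $i$ yields $\int|p_0-p_n|\lesssim K/\sqrt n+K^2/n\lesssim K/\sqrt n$. ∎

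### A.2 A stability lemma

The next lemma controls empirical means of functions chosen after the interaction. We use it for the diagnostics and for $\hat\Sigma$.

**Lemma 1.** *In the setting of Theorem 3, assume $r\le K\le\sqrt n/100$. Let $w$ and $\zeta$ be vector-valued functions of $o$ that depend measurably on $b$ and always satisfy*

$$|w|^2\le K,\qquad P[ww^\top]\preceq I,\qquad P|\zeta|^4\le1 .$$

*Then $\mathbb E\|(P_n-P)[w\zeta^\top]\|_F^2\lesssim K/n$.*

*Proof.* Let $F=w\zeta^\top-P[w\zeta^\top]$, so that $P\|F\|_F^2\le K$. By symmetry of the observations,

$$\mathbb E\|P_nF\|_F^2=\tfrac1n\mathbb E\|F(O_1)\|_F^2+\big(1-\tfrac1n\big)\mathbb E\langle F(O_1),F(O_2)\rangle .$$

Condition on $O_3,\dots,O_n$. Let $Q$ be the law of $b$ when the first two observations are omitted from the sums $\varepsilon\sum_lq_j(O_l)$. Under $Q$, the vector $e=b-\varepsilon\sum_{l>2}q^b(O_l)$ is standard normal and $q=q^b$ is predictable.

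Put $L(o)=\mathcal E(\varepsilon q(o))$. Given $O_1=o$ and $O_2=o'$, the density of $b$ relative to $Q$ is

$$L(o)L(o')\exp\{-\varepsilon^2q(o)\cdot q(o')\}.$$

Both this density and $L(o)L(o')$ are at most $\bar L=\exp(2\varepsilon\sqrt K|e|)$. Gaussian concentration gives $\mathbb E_Q\bar L\le\exp(2\varepsilon\sqrt{Kr}+2\varepsilon^2K)\lesssim1$. The diagonal term is therefore $\lesssim K/n$.

For the off-diagonal term, write the exponential as $1-\varepsilon^2q(o)\cdot q(o')+\rho$, where $|\rho|\le\varepsilon^4K^2$. Integrating over $o$ and $o'$ bounds that term above by

$$\mathbb E_Q\Big[\|P[LF]\|_F^2-\varepsilon^2\sum_j\|P[Lq_jF]\|_F^2+\varepsilon^4K^3\bar L\Big].$$

The middle part is nonpositive, and the last part contributes $\lesssim K^3/n^2\le K/n$. For the first part, Bessel's inequality applied to each column gives

$$\|P[LF]\|_F^2=\|P[(L-PL)w\zeta^\top]\|_F^2\le P[(L-PL)^2|\zeta|^2]\lesssim\{P(L-1)^4\}^{1/2}.$$

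By (3) with $m=1$, its expectation is $\lesssim\varepsilon^2K$. ∎

### A.3 Proof of Theorem 1

It suffices to argue along an arbitrary sequence of analysts. Steps 1–3 apply in both modes.

Let $\phi_0=\psi(h^\dagger)-\theta$, and let $\phi_j=\psi(f_j)-\theta$ for $1\le j\le\tau$. After the analyst stops, we add fictitious rounds with $\phi_j=\chi_j=0$. All $|\phi_j|$ are bounded by a constant $M_1\ge1$. Set $K=(k+1)M_1^2/\sigma^2$, so that $K\ge k+1$ and $K/\sqrt n\to0$.

**Step 1: an idealized protocol.** We make two changes. The estimate $\tilde\theta_0$ uses $h^\dagger$ in place of $\hat h$, and diagnostics are answered by $P\chi_j+\sigma N_j'$. The matrix $\hat\Sigma$ still uses $\hat h$.

Let $U$ collect the analyst's randomness and the $N_j'$, and put

$$a_j=\mathbb G_n\phi_j+\sigma N_j,$$

which equals $\sqrt n(\tilde\theta_j-\theta)$ for $j\le\tau$. Given $U$, each choice is a function of the earlier $a_j$. In blinded mode it depends only on the differences $a_j-a_0$. Thus Theorem 3 and Lemma 1 apply conditionally on $U$, with $q_j=\phi_j/\sigma$ and $b=a/\sigma$.

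Each change moves the joint law of the data and the interaction by $o(1)$ in total variation. Given the data and $\hat h$, the first change only shifts the mean of one Gaussian variable. It therefore costs at most $\mathbb E\min\{1,\sqrt n|P_nd|/\sigma\}\to0$.

For the second change, the chain rule shows that the Kullback–Leibler divergence, computed under the idealized law, is

$$\frac1{2\sigma^2}\sum_{j=1}^k\mathbb E\{(P_n-P)\chi_j\}^2\lesssim\frac{kK}{n\sigma^2}\le\frac{K^2}n\to0 .$$

Here we used Lemma 1 with $w=1$ and $\zeta=\chi_j$. By Pinsker's inequality, we may work with the idealized protocol from now on.

**Step 2: the Gaussian law.** By Theorem 3, the law of $(U,a)$ is within $o(1)$ in total variation of its Gaussian version, which we use in this step. We restrict all vectors to the indices $0,\dots,\tau$.

Let $C=\Sigma+\sigma^2I=RR^\top$ be the Cholesky factorization, let $\lambda=VC^{-1}\mathbf 1$, and define

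$$e=R^{-1}a,\qquad g=R^{-1}\mathbf 1,\qquad w=R^{-1}\phi .$$

Then $V=1/|g|^2$, and the statistic with population weights is

$$Z^\circ:=\lambda^\top a/\sqrt V=g\cdot e/|g| .$$

As in Appendix A.1, the $e_j$ are the first terms of an i.i.d. standard normal sequence. Given $U$, the quantities $g_j$, $w_j$ and the event $\{j\le\tau\}$ are predictable.

Put $I_j=\sum_{l\le j}g_l^2$ and $I_{-1}=0$. We can generate the sequence recursively from a Brownian motion $B'$ by setting $e_j=(B'_{I_j}-B'_{I_{j-1}})/g_j$, with an independent normal draw if $g_j=0$. The strong Markov property shows that this gives the correct law. Hence $Z^\circ=B'_{I_\tau}/\sqrt{I_\tau}$.

Now $I_0=1/(V_\dagger+\sigma^2)$ is deterministic. Also $V\ge V_\star$ by (1), because $\lambda^\top\phi+\theta$ has the form $\psi(h)$. Rescaling time by $I_0$ gives a standard Brownian motion $B$ with

$$Z^\circ=B_t/\sqrt t,\qquad t:=C_{00}/V\in\big[1,(V_\dagger+\sigma^2)/V_\star\big].\tag{5}$$

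In particular, $Z^\circ=O_{\mathbb P}(1)$.

Let $u=e-(\lambda^\top a)g$, the projection of $e$ orthogonal to $g$. Since $|w|^2\le K$, we have $|u\cdot w|\le|e\cdot w|+|Z^\circ|\sqrt K$. By (2),

$$|u|=O_{\mathbb P}(\sqrt k),\qquad\|u\cdot w\|_{L^4(P)}=O_{\mathbb P}(\sqrt K).\tag{6}$$

These stochastic bounds concern functions of $(U,a)$, so they also hold in the idealized protocol.

**Step 3: estimating the weights.** We return to the idealized protocol and set $\Xi=R^{-1}(\hat C-C)R^{-\top}$. Then

$$\Xi=(P_n-P)[ww^\top]-(P_nw)(P_nw)^\top+\Xi_d,$$

where $\Xi_d$ accounts for using $\hat h$ in place of $h^\dagger$. That substitution adds a vector of norm at most $|d_i|/\sigma$ to $w(O_i)$. Hence

$$\|\Xi_d\|\le2\rho\,\|P_n[ww^\top]\|^{1/2}+\rho^2,\qquad\rho=(P_nd^2)^{1/2}/\sigma=o_{\mathbb P}(k^{-1/2}).$$

We have $Pw=0$ and $P[ww^\top]\preceq I$. Pad $w$ with zeros, and apply Lemma 1 with $\zeta=1$, with $\zeta=w/\sqrt K$, and with $\zeta$ equal to $u\cdot w$ normalized in $L^4(P)$. Together with (6), this gives

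$$|P_nw|=O_{\mathbb P}(\sqrt{K/n}),\qquad\|(P_n-P)[ww^\top]\|+|(P_n-P)[ww^\top]\,u|=O_{\mathbb P}(K/\sqrt n).$$

Consequently $\|\Xi\|=o_{\mathbb P}(1)$ and $|\Xi u|=o_{\mathbb P}(1)$. Since $(1-\|\Xi\|)C\preceq\hat C\preceq(1+\|\Xi\|)C$, both $\hat V/V$ and $\hat C_{00}/C_{00}$ tend to one in probability.

Let $\hat\beta=R^\top\hat\lambda$. Then $\hat\beta\cdot g=1$ and $(I+\Xi)\hat\beta=\hat Vg$. Thus $\hat\beta^\top(I+\Xi)\hat\beta=\hat V$, which shows that $|\hat\beta|=O_{\mathbb P}(1)$. Because $u\perp g$, we also have $\hat\beta^\top(I+\Xi)u=0$. Therefore

$$\hat\lambda^\top a-\lambda^\top a=\hat\beta\cdot u=-\hat\beta^\top\Xi u=o_{\mathbb P}(1).$$

We conclude that

$$Z=Z^\circ+o_{\mathbb P}(1),\qquad\hat t=t+o_{\mathbb P}(1).\tag{7}$$

**Step 4: blinding.** Under the Gaussian law, condition on $U$ and integrate out the fictitious rounds. On $\{\tau=j\}$, the density of $(a_0,\dots,a_j)$ is

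$$\mathsf n_C(a)\propto(\det C)^{-1/2}\exp\{-|u|^2/2-(Z^\circ)^2/2\}.$$

In blinded mode, the event $\{\tau=j\}$ and the matrix $C$ depend on $a$ only through the differences $a_l-a_0$. So does $u=R^{-1}(a-\mathbf 1\lambda^\top a)$. Given the differences,

$$Z^\circ=\{a_0+\lambda^\top(a-a_0\mathbf 1)\}/\sqrt V$$

is an affine bijection of $a_0$. Hence $Z^\circ$ is exactly standard normal given $U$, $\tau$ and the differences, and these determine the analyst's view.

Combining this with (7) and the total variation bounds proves the first claim. The bound on $V$ follows by evaluating $\lambda^\top C\lambda$ at the coordinate vectors. ∎

### A.4 Proof of Theorem 2

Let $W_T=\sup_{1\le t\le T}|B_t|/(c(t)\sqrt t)$. Given the increments of $B$ after time 1, this is the maximum of a strictly increasing and a strictly decreasing function of $B_1$. Hence $\mathbb P(W_T=1)=0$.

**Upper bound.** By (5), (7) and the continuity of $c$, for every $\eta>0$ and every sequence of analysts,

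$$\limsup_n\mathbb P\big(|Z|>c(\hat t)\big)\le\mathbb P(W_{T+\eta}\ge1-\eta).$$

As $\eta\downarrow0$, the right side decreases to $\mathbb P(W_T\ge1)=\mathbb P(W_T>1)$.

**Lower bound.** Fix a grid $1=t_0<\dots<t_m=T$, with $m=0$ if $T=1$. By (1), the measure $E\mapsto P[S^2\Delta_{h^\dagger}^2\mathbb 1\{X\in E\}]$ has total mass $V_\dagger-V_\star$, and it has no atoms. We can therefore choose decreasing sets $E_j$ of mass $V_\dagger/t_j-V_\star$, with $E_0$ the whole space.

Let $f_j$ equal $h^\dagger$ on $E_j$ and $h^\star$ elsewhere. By (1),

$$\operatorname{Cov}\{\psi(f_j),\psi(f_l)\}=V_\dagger/\max(t_j,t_l).$$

This is the covariance of $(\sqrt{V_\dagger}\,B_{t_j}/t_j)_j$. Each leading block is nonsingular and has a constant last column. As $\sigma\to0$, its optimal weights therefore converge to the last coordinate vector.

The analyst submits $f_1,\dots,f_m$ in order, which is allowed once $k\ge m$. She stops at the first $j\ge0$ with $|a_j|\sqrt{t_j/V_\dagger}>c(t_j)$, or at $m$ if there is none. Then $Z=a_\tau\sqrt{t_\tau/V_\dagger}+o_{\mathbb P}(1)$ and $\hat t=t_\tau+o_{\mathbb P}(1)$. By the ordinary central limit theorem, her error probability tends to

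$$\mathbb P\big(|B_{t_j}|>c(t_j)\sqrt{t_j}\ \text{ for some }j\le m\big).$$

Refining the grid brings this arbitrarily close to $\mathbb P(W_T>1)$. ∎

### A.5 Proof of Proposition 1

All diagnostics are zero, so the actual and idealized protocols coincide. All models make the same prediction in both arms, so $\psi(f)=S\{Y-f(X)\}$. Put $\nu^2=\mathbb ES^2$.

**Probing the sample.** For parts (i) and (ii), let $m=k-1$. The analyst submits $f_j=\xi_j$ for $j\le m$ and records $s_j=\operatorname{sign}(a_0-a_j)$, where

$$a_0-a_j=\mathbb G_n[S\xi_j]+\sigma N_0-\sigma N_j .$$

Set $\mu=m^{-1/2}$ and $\ell=\mu\sum_{j\le m}s_j\xi_j$. Let $\omega=P\cos\ell=(\cos\mu)^m$, which tends to $e^{-1/2}$. In both parts, $m\to\infty$, $m=o(n)$, and eventually $\sigma\ge n^{-1/4}$. We claim that there are constants $c_2,c_3>0$ such that

$$\mathbb G_n[S\sin\ell]=\{c_2+o_{\mathbb P}(1)\}\sqrt m,\tag{8}$$

$$\mathbb G_n[S(\cos\ell-\omega)]=-\{c_3\,\mathbb ES^3+o_{\mathbb P}(1)\}\,m/\sqrt n+O_{\mathbb P}(1).\tag{9}$$

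Condition on $A_1,\dots,A_n$ and $N_0$. The columns $(\xi_j(X_1),\dots,\xi_j(X_n),N_j)$ are then i.i.d. over $j$. Let $W_i$ be $a_0-a_j$ with the term of observation $i$ removed. Conditionally,

$$\rho_i:=\mathbb E[s_j\xi_j(X_i)]=\operatorname{sign}(S_i)\,\mathbb P(|W_i|<\varepsilon|S_i|).$$

The characteristic function of $W_i-\sigma N_0$ is $e^{-\sigma^2y^2/2}\prod_{l\ne i}\cos(\varepsilon S_ly)$, which converges to $e^{-\nu^2y^2/2}$. For a small constant $c'>0$, its modulus is at most $e^{-c'y^2}$ on $|y|\le c'\sqrt n$. Its absolute integral outside this range vanishes because $\sigma\ge n^{-1/4}$. By Fourier inversion, the density converges uniformly. Since $\sigma N_0\to0$, we obtain, uniformly in $i$,

$$\rho_i=\{2\Phi'(0)/\nu+o_{\mathbb P}(1)\}\,\varepsilon S_i .$$

Independence of the columns gives $\mathbb E\,e^{\mathrm i\ell(X_i)}=\omega(1+\mathrm i\rho_i\tan\mu)^m$. Since $m\rho_i^2\to0$, the binomial expansion yields

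$$\mathbb E\sin\ell(X_i)=\{1+o_{\mathbb P}(1)\}\,\omega\sqrt m\,\rho_i,\qquad\mathbb E\cos\ell(X_i)-\omega=-\{1+o_{\mathbb P}(1)\}\,\omega m\rho_i^2/2 .$$

Multiplying by $\varepsilon S_i$ and summing gives the leading terms of (8) and (9).

It remains to bound the conditional variance of $F=\varepsilon\sum_iS_ie^{\mathrm i\ell(X_i)}$. Let $\ell_{-j}=\ell-\mu s_j\xi_j$. Then $F$ is the sum of a term that does not depend on column $j$ and

$$\mathrm is_j\sin\mu\cdot\varepsilon\sum_iS_ie^{\mathrm i\ell_{-j}(X_i)}\xi_j(X_i).$$

Since $|s_j|=1$, this has second absolute moment $\sin^2\!\mu\cdot P_nS^2$. The Efron–Stein inequality gives $\operatorname{Var}F\le m\sin^2\!\mu\cdot P_nS^2\le P_nS^2$, which proves the claim.

**Part (i).** The analyst finishes with $f_k=\xi_0+\frac12\sin\ell$. By (8), $a_k=-\{c_2/2+o_{\mathbb P}(1)\}\sqrt k$. The earlier models are fixed and bounded, so $\max_{j<k}|a_j|=O_{\mathbb P}(\sqrt{\log k})$.

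Independence of $\eta$, $\xi_0$ and $(\xi_j)_{j\ge1}$ gives, for every $\lambda\in\Lambda$,

$$\lambda^\top\Sigma\lambda\ge\nu^2\{1+(1-\lambda_k)^2\},\qquad\Sigma_{kk}\le\tfrac54\nu^2 .$$

By Step 3 of Appendix A.3, every entry of $\hat\Sigma-\Sigma$ is at most $\|\Xi\|\max_jC_{jj}=o_{\mathbb P}(1)$ in absolute value. The two conditions on $\lambda$ therefore force $\lambda_k\ge\frac12-o_{\mathbb P}(1)$. Since $\lambda^\top a=\lambda_ka_k+O_{\mathbb P}(\sqrt{\log k})$, the statement holds with $c_1=c_2/5$.

**Part (ii).** The analyst finishes with $f_k=\xi_0+\frac12(\cos\ell-\omega)$. The function $\cos\ell-\omega$ is even in $(\xi_1,\dots,\xi_m)$, and hence orthogonal to each $\xi_j$. Its law does not depend on the signs $s_j$. With $\gamma=\frac14P(\cos\ell-\omega)^2\le\frac14$, we get

$$\lambda^\top C\lambda=\nu^2\Big\{1+(1-\lambda_k)^2+\gamma\lambda_k^2+\sum_{j=1}^m\lambda_j^2\Big\}+\sigma^2|\lambda|^2 .$$

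The minimizer over $\Lambda$ is deterministic. Comparison with the last coordinate vector shows that $|1-\lambda_k|\le\frac12+o(1)$.

Given $\lambda_k$, the other weights minimize a positive diagonal quadratic form subject to a fixed sum. They therefore share one sign, and $\sum_{j<k}|\lambda_j|=|1-\lambda_k|$. It follows that $\lambda^\top a=\lambda_ka_k+O_{\mathbb P}(1)$.

Since $\mathbb ES^3=\pi_1^{-2}-\pi_0^{-2}\ne0$ and $k\gg\sqrt n$, (9) gives $|a_k|\to\infty$ in probability. The variance $V$ stays bounded, so the coverage tends to zero.

**Part (iii).** Here $\psi(0)=\xi_0$. Take $f_j=\mathbb 1\{\xi_0=1\}\,\xi_j/\sqrt2$ and $D=(Sf_j)_{j=1}^k$. The vector $D$ is centered and isotropic, has bounded sub-Gaussian norm, and satisfies $\xi_0D=D$. In particular,

$$v:=\operatorname{Cov}_n(D,\xi_0)=(1-P_n\xi_0)\,\varepsilon\,\mathbb G_nD,$$

where $\operatorname{Cov}_n$ denotes empirical covariance. Let $W=(a_0-a_j)_{j=1}^k$, which has covariance $J=(1+\sigma^2)I+\sigma^2\mathbf 1\mathbf 1^\top$. Solving for the weights gives

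$$\sqrt n\,\hat\theta=a_0-(v+\sigma^2\mathbf 1)^\top\hat J^{-1}W,\qquad\hat J=J+\operatorname{Cov}_n(D)-I .$$

For isotropic sub-Gaussian vectors in dimension $k\le n$, we have $\mathbb E\|P_n[DD^\top]-I\|=O(\sqrt{k/n})$ [17, Theorem 4.7.1]. Hence $\|\hat J-J\|=O_{\mathbb P}(\sqrt{k/n})$. In the norm $|x|_*=|J^{-1/2}x|$,

$$|W|_*=O_{\mathbb P}(\sqrt k),\qquad|v|_*=O_{\mathbb P}(\sqrt{k/n}),\qquad|\sigma^2\mathbf 1|_*\le\sigma .$$

Since $J\succeq I$, replacing $\hat J$ by $J$ changes $\sqrt n\,\hat\theta$ by $o_{\mathbb P}(k/\sqrt n)$. The term $\sigma^2\mathbf 1^\top J^{-1}W$ has variance at most $\sigma^2$. Moreover, $\mathbb E|W-\mathbb G_nD|_*^2\le\sigma^2k+1=o(k)$.

Given the $A_i$ and the $\xi_0(X_i)$, the coordinates of $\mathbb G_nD$ are i.i.d., with variance tending to one and bounded fourth moment. The component of $\mathbb G_nD$ along $\mathbf 1/\sqrt k$ is $O_{\mathbb P}(1)$. Thus $|\mathbb G_nD|_*^2=\{1+o_{\mathbb P}(1)\}k$, and

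$$\sqrt n\,\hat\theta=a_0-\{1+o_{\mathbb P}(1)\}\,k/\sqrt n\to-\infty\quad\text{in probability}.$$

Since $\hat V\le\hat C_{00}\le2$, the coverage tends to zero. ∎
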